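# The Sample Complexity of Auditing a Language Model up to Temperature from Fixed Reference Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit of a language model should flag a changed model and ignore a changed sampling temperature. We determine what this costs when the auditor sees only sampled next tokens, from the deployed model and from the certified model at finitely many fixed reference temperatures. The deployed temperature may lie anywhere in a given interval. We assume that some reference is at least as hot as the whole interval, and that the references satisfy a Diophantine condition which holds for all algebraic numbers. For vocabulary size $k\to\infty$ and a fixed total variation gap $\epsilon\le 1/4$, the sample complexity is

$$k\exp\!\big(-\Theta\big((\log k)^{1-1/\max\{s,2\}}\big)\big),$$

where $s$ is the dimension over $\mathbb Q$ of the span of the hot references' inverse temperatures. With decimal reference temperatures this is $k\exp(-\Theta(\sqrt{\log k}))$. The saving over $k$ exceeds every power of $\log k$, but is never polynomial. We also treat declared temperatures and give a sequential audit over prompts. The results are information-theoretic and do not cover top-$p$ truncation.

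## 1 Introduction

Language models (LMs) keep changing after they have been evaluated. Some changes, such as fine-tuning, can undo their safety properties. Others, such as a new sampling temperature, are routine. An equality test flags both. Richter et al. (2025) therefore added a tolerance to their auditing test, and in their strict tolerance setting they calibrate it to the shift caused by one change of sampling parameters. A tolerance ball only approximates the intended null hypothesis. It also accepts every weight change of the same size, and it may reject other temperatures. How many samples does it take to tolerate temperature changes and nothing else?

The question arises in both of the settings that Richter et al. describe.

1. *Internal audit.* A team has sampled an earlier checkpoint at a few temperatures. It wants to know whether a production endpoint, configured by someone else, still serves that checkpoint.
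2. *External audit.* A regulator can sample a certified model at the temperatures used for certification. The vendor may choose any temperature in an approved range and exposes no log-probabilities.

We answer the question for next-token distributions on $k$ tokens, with fixed reference temperatures, a fixed gap $\epsilon\le1/4$, and $k\to\infty$. Call a reference *hot* if it is at least as hot as every admissible deployed temperature. We always assume that there is one.

- **Unknown temperature (Theorem 1).** For Diophantine references, the cost is $k\exp(-\Theta((\log k)^{1-1/\max\{s,2\}}))$, where $s$ is the rational rank of the hot inverse temperatures. Colder references and rationally dependent references do not change this rate.
- **Declared temperature (Theorem 2).** Suppose that all references are hot and that the temperatures are jointly Diophantine. A polynomial saving is then possible exactly when the declared inverse temperature is a *nonnegative* rational combination of those of the references. In every other case we find the rate. An exact relation with mixed signs can make the audit harder than having no relation.
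- **One reference (Theorem 3).** We find the rate for every irrational temperature ratio, with no Diophantine assumption.

The main step is the upper bound. Under the null hypothesis, each token's probabilities at the different temperatures lie on one curve, which typically satisfies no polynomial identity. We construct low-degree polynomials that nearly vanish on a very long arc of this curve and equal one at a prescribed point off it. The same Müntz products control both this construction and the lower bound, which is why the bounds match.

## 2 Related Work

**Auditing LM APIs.** Richter et al. (2025) build on sequential testing by betting (Shekhar and Ramdas, 2023; Pandeva et al., 2024). Gao et al. (2025) test equality of output distributions, and Chauvin et al. (2026) study token-efficient change detection. Mei et al. (2026) absorb legitimate serving differences by fitting an effective temperature in a likelihood-based test. We study the worst-case cost when no likelihoods are available.

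**Distribution testing.** At a constant gap, testing equality of two distributions on $k$ symbols takes $\Theta(k^{2/3})$ samples (Valiant, 2011; Chan et al., 2014). Tolerating a total variation ball of constant radius takes $\Theta(k/\log k)$ (Valiant and Valiant, 2011; Canonne et al., 2022). The normalizing constant of a temperature change is a Rényi entropy, whose estimation at non-integer order takes $k^{1-o(1)}$ samples (Acharya et al., 2017).

Our lower bound uses Poisson moment matching and its duality with polynomial approximation (Raskhodnikova et al., 2009; Wu and Yang, 2016). Lower bounds of the form $ke^{-O(\sqrt{\log k})}$ were once the best known for entropy and support size (Valiant, 2011), and were later improved to $k/\log k$. In our problem this form is tight.

**Approximation on transcendental curves.** We use classical Müntz estimates (von Golitschek, 1983; Borwein and Erdélyi, 1995). Coman and Poletsky (2010) showed that polynomial inequalities on the curve $(e^z,e^{\gamma z})$ depend on the Diophantine properties of $\gamma$. Our inequality (6) is a variant of their Lemma 2.5. Locating mass away from a set through moment matrices is the Christoffel function method (Lasserre and Pauwels, 2019). Diophantine approximation also governs minimax rates in boxcar deconvolution (Johnstone and Raimondo, 2004).

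## 3 Preliminaries

**Temperature sampling.** At a fixed context, the certified model has unknown logits $\ell\in(\mathbb R\cup\{-\infty\})^k$, not all equal to $-\infty$. At inverse temperature $t>0$ it emits token $v$ with probability

$$p_t(v)=\frac{e^{t\ell_v}}{\sum_{v'}e^{t\ell_{v'}}}.$$

Smaller $t$ is hotter. All reference and admissible inverse temperatures lie in $[1/B,B]$ for a fixed $B\ge2$. Jensen's inequality gives

$$k\,p_{t'}(v)\le\big(k\,p_t(v)\big)^{t'/t}\qquad\text{for }t\le t'.\tag{1}$$

**Arithmetic of temperatures.** We write $|m|$ for the $\ell_1$ norm of a vector and $\|x\|$ for the distance from $x\in\mathbb R$ to $\mathbb Z$. The *rank* of a list of reals is the dimension of its span over $\mathbb Q$. Its *rational cone* is the set of its combinations with nonnegative rational coefficients.

**Definition 1 (Diophantine vector).** A vector $\phi\in\mathbb R^d$ is *Diophantine* if there is a $\tau$ such that every $m\in\mathbb Z^d$ satisfies either $m\cdot\phi=0$ or $|m\cdot\phi|\ge(2|m|)^{-\tau}$.

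Exact relations are allowed. Every vector of algebraic numbers is Diophantine, by Liouville's inequality. So is Lebesgue-almost every vector, by a union bound.

## 4 Detecting Changes Beyond Temperature

### 4.1 Auditing Test

The auditor samples from the references $p_{\theta_1},\dots,p_{\theta_r}$ and from the deployed next-token distribution $q$. Given a compact set $I$ of admissible inverse temperatures, the problem is

$$\mathbf H_0:\ q=p_\beta\text{ for some }\beta\in I\qquad\text{vs.}\qquad\mathbf H_1:\ \mathrm{TV}(q,p_\beta)\ge\epsilon\text{ for all }\beta\in I.\tag{2}$$

Let $N$ be the least number of samples from each of these $r+1$ endpoints that allows both error probabilities to be at most $1/3$, for all $\ell$ and $q$. A reference is *hot* if $\theta_i\le\min I$, and *cold* otherwise.

**Assumption 1.** The vector $\theta$, the set $I$ and the gap $\epsilon\in(0,1/4]$ are fixed, and at least one reference is hot.

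The notation $N=k\exp(-\Theta(G))$ means $ke^{-CG}\le N\le ke^{-cG}$ for all sufficiently large $k$. The constants $c,C>0$ depend only on $\theta$ and $I$.

**Theorem 1 (Unknown temperature).** *Under Assumption 1, let $I=[\beta_0,\beta_1]$ with $\beta_0<\beta_1$, and let $\theta$ be Diophantine. Let $s$ be the rank of the hot references. Then*

$$N=k\exp\!\Big(-\Theta\big((\log k)^{1-1/\max\{s,2\}}\big)\Big).$$

**Theorem 2 (Declared temperature).** *Under Assumption 1, let $I=\{\beta\}$.*

*(a) Suppose that $(\theta,\beta)$ is Diophantine and $\beta$ is outside the rational cone of $\theta$. Let $\rho\ge2$ be the rank of the hot references together with $\beta$. Then*

$$N=k\exp\!\big(-\Theta\big((\log k)^{1-1/\rho}\big)\big).$$

*(b) If $\beta$ is in the rational cone of the hot references, then $N\le k^{1-c}$ for some $c>0$ and all large $k$.*

**Theorem 3 (One reference).** *Under Assumption 1, let $r=1$ and $I=\{\beta\}$, and let $\gamma=\beta/\theta_1>1$ be irrational. Then $N=k\exp(-\Theta(G_\gamma))$, where*

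$$G_\gamma=\sqrt{\log k}+\max_{b\ge1}\frac1b\min\Big\{\log k,\ \log\frac1{\|b\gamma\|}\Big\}$$

*and $b$ ranges over the positive integers.*

The proofs are in Appendix A. The exponent $1-1/\rho$ has a short explanation. Along the null curve, monomials of degree at most $D$ become about $D^\rho$ distinct powers $u^\lambda$, with $\sum1/\lambda\asymp D^{\rho-1}$. These powers approximate other powers on an interval $[0,X]$ with $\log X\asymp D^{\rho-1}$. The corresponding moments can be estimated while $D\log X\lesssim\log k$, and the test saves a power of $X$ in samples. The two constraints meet at $\log X\asymp(\log k)^{1-1/\rho}$.

Theorem 1 extends to a sequential audit of a whole model. Suppose that the auditor can draw contexts $\mathbf x$ from a distribution and request repeated next tokens from every endpoint at each drawn context.

**Corollary 1 (Sequential audit).** *Under the assumptions of Theorem 1, let $G=(\log k)^{1-1/\max\{s,2\}}$, $\alpha\in(0,1/3]$, and $k$ be large. There is a sequential test with the following properties.*

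- *If a single $\beta\in I$ gives $q(\cdot\mid\mathbf x)=p_\beta(\cdot\mid\mathbf x)$ at all contexts, it ever rejects with probability at most $\alpha$.*
- *If $\mathbb E_{\mathbf x}\mathrm{TV}\big(q(\cdot\mid\mathbf x),p_\beta(\cdot\mid\mathbf x)\big)\ge\epsilon$ for all $\beta\in I$, it rejects after at most $ke^{-cG}\log(2/\alpha)$ requested tokens in expectation.*

*Every test with the first property needs $ke^{-CG}$ expected tokens on some such alternative.*

### 4.2 Algorithm

The test discards the cold references and relabels the others so that $\theta_1$ is smallest. Put $d=r+1$ and associate with token $v$ the point

$$z_v=(x_{v,1},\dots,x_{v,r},y_v)=k\,\big(p_{\theta_1}(v),\dots,p_{\theta_r}(v),q(v)\big)\in\mathbb R^d.$$

The test takes a degree $D$ and a scale $X$, which are chosen in Appendix A.5. Set $Q=B^2$, $\eta=\epsilon/(100Q)$ and $W=X^{1/(2B)}$. Define $R$ by $W=2(2R^{Q+1})^Q$, and let $n=\lceil6k\log k/(\eta^2R)\rceil$.

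**Algorithm 1: Auditing up to temperature**

1. Draw $\mathrm{Poi}(n)$ tokens from each endpoint. Let $\hat z_{v,i}$ be $k/n$ times the count of token $v$ at endpoint $i$.
2. Call $v$ *light* if $\hat z_{v,1}\le R^{Q+1}$, and *heavy* otherwise. Let $L$ be the set of light tokens.
3. Draw a fresh $\mathrm{Poi}(n)$ sample from each endpoint, with counts $U_{v,i}$. For each $m\in\mathbb N^d$ with $|m|\le2D$, compute
$$\hat M_m=\frac1k\sum_{v\in L}\prod_{i=1}^d(k/n)^{m_i}(U_{v,i})_{m_i},$$
where $(U)_j=U(U-1)\cdots(U-j+1)$.
4. Put $\beta\in I$ into $\hat I$ if it has a *witness*. A witness is a logit vector whose points $z'_v=k(p'_{\theta_1}(v),\dots,p'_{\theta_r}(v),p'_\beta(v))$ satisfy
$$|\hat z_{v,i}-z'_{v,i}|\le\eta\max\{z'_{v,i},R\}\quad\text{for all }v,i,\tag{3}$$
$$\Big|\hat M_m-\frac1k\sum_{v\in L}(z'_v)^m\Big|\le k^{-1/3}\quad\text{for all }|m|\le2D.\tag{4}$$
5. Reject if $\hat I$ is empty.

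## 5 Use Cases

The following are consequences of the theorems. We report no experiments.

**Use Case 1: External audit, unknown temperature.** A model is certified at temperature $1.2$ and may be deployed at any temperature in $[0.7,1.2]$. The audit costs $k\exp(-\Theta(\sqrt{\log k}))$. Any fixed number of further decimal reference temperatures leaves this rate unchanged. Three hot references with inverse temperatures in the ratio $1:\sqrt2:\sqrt3$ improve it to $k\exp(-\Theta((\log k)^{2/3}))$.

The audit needs no behavior scoring function. Suppose that generations have a fixed length $H$, and form contexts by cutting deployed generations at a uniform position. Coupling token by token bounds the total variation between the two laws of generations by $H\,\mathbb E_{\mathbf x}\mathrm{TV}$. So Corollary 1 applies whenever some behavior score has a distribution at distance at least $H\epsilon$ from its certified distribution at every admissible temperature.

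**Use Case 2: Internal audit, declared temperature.** With references $\theta=(1,\sqrt2)$, Theorem 2 gives three regimes.

| Declared $\beta$ | Identity under $\mathbf H_0$ | $\log(k/N)$ |
|---|---|---|
| $1+\sqrt2$ | $q\propto p_1\,p_{\sqrt2}$ | $\Theta(\log k)$ |
| $\sqrt3$ | none | $\Theta((\log k)^{2/3})$ |
| $2\sqrt2-1$ | $q\,p_1\propto p_{\sqrt2}^{\,2}$ | $\Theta((\log k)^{1/2})$ |

The identity in the last row also holds at tokens that only the deployed model emits, so it cannot detect them. At the same time, it lowers the rank.

## 6 Discussion

Under the assumptions of Theorem 1, tolerating exactly the temperature changes is polynomially more expensive than an equality test. It is cheaper than tolerating a total variation ball, by more than any power of $\log k$.

The results have several limitations. They are asymptotic and worst-case over logits, and they determine $\log(k/N)$ only up to constants, so they do not give a budget for a particular vocabulary. We do not claim that the witness search is computationally efficient. The null hypothesis excludes top-$p$ truncation and numerical noise. An auditor who can read the certified logits, or tune the reference temperature freely, faces a different problem.

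Some cases remain open. Theorem 2 does not cover a $\beta$ that enters the rational cone only with the help of cold references. It would also be interesting to extend Theorem 3 to several references. Such an extension must depend on finer arithmetic than the rank: if $0<\|b\gamma\|\le e^{-b^3}$ for infinitely many $b$, then $G_\gamma\gtrsim(\log k)^{2/3}$ for infinitely many $k$.

## A Deferred Derivations and Proofs

Constants $c,C>0$ may change from line to line and never depend on $k$, $D$ or $X$. We use $0^0=1$ and write $u^\phi=(u^{\phi_1},\dots,u^{\phi_d})$. For a polynomial $F$, $\|F\|_1$ is the sum of the absolute values of its coefficients.

### A.1 Müntz Estimates

For a finite set $\Lambda\subset(0,\infty)$ and $\lambda\in\Lambda$, define

$$\Pi_\lambda=\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{\lambda+\mu}{|\lambda-\mu|}\ \ge1.$$

**Lemma 1 (Classical Müntz bounds).**

*(a) If $g(u)=\sum_{\lambda\in\Lambda}c_\lambda u^\lambda$, then $|c_\lambda|\le\sqrt{2\lambda}\,\Pi_\lambda\big(\int_0^1g^2\,du/u\big)^{1/2}$.*

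*(b) For each $t>0$ there are real $c_\lambda$ with $|c_\lambda|\le\Pi_\lambda$ and*

$$\sup_{0\le u\le1}\Big|u^t-\sum_{\lambda\in\Lambda}c_\lambda u^\lambda\Big|\le\exp\Big(-2t\sum_{\lambda\in\Lambda,\ \lambda\ge t}\frac1\lambda\Big).$$

*Proof.* (a) In $L^2((0,1),du/u)$ the powers have Gram matrix $1/(\lambda+\mu)$. By Cauchy's determinant formula, the distance from $u^\lambda$ to the span of the others is $1/(\sqrt{2\lambda}\,\Pi_\lambda)$.

(b) The case $t\in\Lambda$ is trivial. Otherwise put $\mathcal B(w)=\prod_\lambda(w-\lambda)/(w+\lambda)$. For $0<u\le1$, integrate

$$u^w\,\frac{\mathcal B(t)}{\mathcal B(w)}\,\frac{2t}{w^2-t^2}$$

along the imaginary axis and close the contour to the right. Since $|\mathcal B|=1$ on the axis, the sum of the residues has modulus at most $|\mathcal B(t)|$. The residue at $t$ is $u^t$. The residue at $\lambda$ has the form $-c_\lambda u^\lambda$, where

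$$|c_\lambda|=\frac{|\mathcal B(t)|}{|t-\lambda|}\,\frac{4t\lambda}{t+\lambda}\,\Pi_\lambda\le\frac{4t\lambda}{(t+\lambda)^2}\,\Pi_\lambda\le\Pi_\lambda.$$

Finally, $(\lambda-t)/(\lambda+t)\le e^{-2t/\lambda}$ for $\lambda\ge t$, and the other factors of $\mathcal B(t)$ have modulus at most one. ∎

Let $\phi\in[1/B,B]^d$. Declare some of its coordinates *free* and the others *capped*, and fix an integer $J\ge0$. Unless stated otherwise, all coordinates are free. Define

$$\mathcal M_D=\Big\{m\in\mathbb N^d:\ 1\le|m|\le D,\ \sum_{i\text{ capped}}m_i\le J\Big\},\qquad\Lambda_D=\{m\cdot\phi:\ m\in\mathcal M_D\}.$$

Equal exponents are counted once in $\Lambda_D$.

**Lemma 2 (Size of the products).** *The following hold for $\Lambda=\Lambda_D$ and all $\lambda\in\Lambda_D$.*

*(a) If $\phi$ is Diophantine and its free coordinates have rank $\rho\ge2$, then $\log\Pi_\lambda\le C\lambda D^{\rho-1}$, with $C=C(\phi,J,B)$.*

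*(b) Let $d=2$, $\gamma=\phi_2/\phi_1$ and $\omega\ge0$. If $\|b\gamma\|\ge e^{-b\omega}$ for $1\le b\le D$, then $\log\Pi_\lambda\le C\lambda(D+\omega)$, with $C=C(B)$.*

*Proof.* Put $\rho=2$ in case (b). We first show that for $t\ge1/B$,

$$\text{every unit interval contains at most }Ct^{\rho-1}\text{ points of }\Lambda_D\cap[0,t].\tag{5}$$

If $m\cdot\phi\le t$, then $|m|\le Bt$. In case (a), choose a $\mathbb Z$-basis of the group generated by the free coordinates. In case (b), use the generators $\phi_1,\phi_2$. The free part of $m\cdot\phi$ is a combination of these $\rho$ numbers with integer coefficients of size $O(t)$, and the capped part takes $O(1)$ values. Once the capped part and all but one coefficient are fixed, only $O(1)$ values lie in a given unit interval. This proves (5).

We split the factors of $\Pi_\lambda$ into three groups.

*Factors with $\mu>2\lambda$.* Each has logarithm at most $4\lambda/\mu$. By (5) and $\Lambda_D\subset[1/B,BD]$, they contribute at most $C\lambda D^{\rho-1}$.

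*Factors with $\mu\le2\lambda$ and $|\mu-\lambda|\ge1$.* By (5), they contribute at most

$$C\lambda^{\rho-1}\sum_{1\le j\le\lambda}\log(3\lambda/j)\le C\lambda^\rho\le C\lambda D^{\rho-1}.$$

*Factors with $\mu\le2\lambda$ and $|\mu-\lambda|<1$.* In case (a) there are $O(\lambda^{\rho-1})$ of them, and each has $|\mu-\lambda|\ge(6B\lambda)^{-\tau}$. They contribute at most $C\lambda^{\rho-1}\log(2+\lambda)\le C\lambda^\rho$, which proves (a).

In case (b), write $\mu-\lambda=\phi_1(a+b\gamma)$ with integers $a,b$ and $|b|\le h:=\min\{D,\lfloor2B\lambda\rfloor\}$. Each $b$ accounts for $O(1)$ factors. Their distances $|\mu-\lambda|$ are at least $\|b\gamma\|/B$ if $b\ne0$, and at least $1/B$ if $b=0$. Since $h\le2B\lambda$ and $\log(2h)+\log(2+\lambda)\le CD$, it suffices to prove

$$\sum_{b=1}^h\log\frac1{\|b\gamma\|}\le h\log(2h)+h\omega.\tag{6}$$

Suppose that $b,b'\le h$ satisfy $|b\gamma-a|<1/(2h)$ and $|b'\gamma-a'|<1/(2h)$ for integers $a,a'$. Then $|ab'-a'b|<1$, so $a/b=a'/b'$. All such $b$ are therefore multiples of one reduced denominator $b_0$. There are at most $h/b_0$ of them, and each has $\|b\gamma\|\ge\|b_0\gamma\|\ge e^{-b_0\omega}$. Every other term of (6) is at most $\log(2h)$. ∎

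### A.2 Separating Polynomials

**Definition 2 (Separability).** A vector $\phi\in[1/B,B]^d$ is *$(D,X)$-separable* if, for all coordinates $i\ne j$ and all $\xi\in[0,1-1/X]$, there is a real polynomial $F$ such that:

- $\deg F\le D$ and $\|F\|_1\le X^D$;
- $F(z)=1$ whenever $z_i=1$ and $z_j=\xi$;
- $|F(u^\phi)|\le1/X$ for $0\le u\le X$.

**Proposition 1 (Separation).** *The following hold for all sufficiently large $X$.*

*(a) If $\phi$ has a Diophantine subvector of rank $\rho\ge2$, then $\phi$ is $(C(\log X)^{1/(\rho-1)},X)$-separable. The constant $C$ and the threshold for $X$ depend only on $B$ and that subvector.*

*(b) If $d=2$ and $|a\phi_1-b\phi_2|\le X^{-2B(a+b)}$ for integers $a,b\ge1$, then $\phi$ is $(a+b,X)$-separable.*

*(c) If $d=2$ and $\phi_1\le\phi_2$, then $\phi$ is $(C\log X,X)$-separable.*

*In (b) and (c), the constant and the threshold depend only on $B$.*

*Proof.* (a) Form $\Lambda_{D_0}$ from the subvector, with $D_0=\lceil(K\log X)^{1/(\rho-1)}\rceil$ and $K$ a large constant. It has at least $cD_0^\rho$ elements. All are at most $BD_0$, and only $O(1)$ are below $2B$.

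Apply Lemma 1(b) in the variable $u/X$, and replace each $u^\lambda$ by a monomial $z^m$ with $m\cdot\phi=\lambda$. For every $t\in[1/B,2B]$ this gives a polynomial $P_t$ of degree at most $D_0$ with

$$\sup_{0\le u\le X}|P_t(u^\phi)-u^t|\le X^{2B}e^{-cD_0^{\rho-1}}\le X^{-2B-3},\qquad\|P_t\|_1\le X^{CD_0}.\tag{7}$$

The first bound fixes $K$. The second follows from Lemma 2(a), which gives $\Pi_\lambda\le e^{CD_0^\rho}\le X^{C'D_0}$.

For each integer $l\ge0$, let $t_l\in[\phi_i,2\phi_i)$ be congruent to $-l\phi_j$ modulo $\phi_i$. Then $t_0=\phi_i$, and

$$t_{l+1}+\phi_j=t_l+e_l\phi_i$$

for an integer $e_l\ge0$ with $e_l\phi_i\le2B$. Define

$$F(z)=z_i-\sum_{l\ge0}\xi^l\Big[P_{t_{l+1}}(z)\,(z_j-\xi)-P_{t_l}(z)\,(z_i^{e_l}-1)\Big].$$

Since $\sum_l\xi^l\le X$, this series converges to a polynomial of degree at most $D_0+2B^2$ with $\|F\|_1\le X^{CD_0}$. Every bracket vanishes when $z_i=1$ and $z_j=\xi$, so $F=1$ there.

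Now take $z=u^\phi$. If each $P_t(z)$ were exactly $u^t$, the $l$-th bracket would equal $u^{t_l}-\xi u^{t_{l+1}}$. The sum would then telescope to $u^{t_0}=z_i$, and $F$ would vanish. The factors multiplying the $P_t$ are at most $X^{2B}$ in modulus. So (7) gives

$$|F(u^\phi)|\le X\cdot2X^{2B}\cdot X^{-2B-3}\le1/X.$$

(b) Depending on the order of $i$ and $j$, take $F=(z_1^a-z_2^b)/(1-\xi^b)$ or $F=(z_2^b-z_1^a)/(1-\xi^a)$. Then $\|F\|_1\le2X\le X^{a+b}$. For $t\in[1/B,B(a+b)]$ and $0<u\le X$ we have $u^t|\log u|\le X^{B(a+b)+1}$. The mean value theorem in the exponent gives $|F(u^\phi)|\le X^{2-B(a+b)}\le1/X$.

(c) Let $\gamma=\phi_2/\phi_1$, $D_0=\lceil K\log X\rceil$ and $\omega=7B^3\log X$.

Suppose first that some $b\le D_0$ has $\|b\gamma\|<e^{-b\omega}$. The integer $a$ nearest to $b\gamma$ satisfies $a\ge1$ and $a+b\le3B^2b$. Hence $|a\phi_1-b\phi_2|\le Be^{-b\omega}\le X^{-2B(a+b)}$, and (b) applies.

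Otherwise the exponents $m\cdot\phi$ with $|m|\le D_0$ are distinct, and Lemma 2(b) gives $\Pi_\lambda\le X^{CD_0}$. Then (7) holds with $\rho=2$ and constants depending only on $B$, and the construction in (a) applies. ∎

### A.3 Analysis of the Test

**Proposition 2 (Upper bound).** *Let all references be hot, and let $\epsilon$ be fixed. Let $X$ and the integer $D\ge1$ depend on $k$, with $X^D\le k^{1/30}$ and $\log X/\log\log k\to\infty$. Assume one of the following.*

*(i) $(\theta,\beta)$ is $(D,X)$-separable for every $\beta\in I$.*

*(ii) $I=\{\beta\}$ and $b\beta=h\cdot\theta$, where $h\in\mathbb N^r$, $b$ is a positive integer, and $b,|h|\le D$.*

*Then for large $k$, with probability at least $1-k^{-1/6}$:*

- *Algorithm 1 uses at most $kX^{-c}$ samples per endpoint, with $c=c(B)>0$;*
- *$\hat I$ contains every $\beta\in I$ with $q=p_\beta$;*
- *every $\beta\in\hat I$ has $\mathrm{TV}(q,p_\beta)<\epsilon$.*

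*Proof.* **Step 1: Estimation.** Up to a constant factor, $R$ is a fixed positive power of $X$. The sample bound follows from the definition of $n$ and Poisson concentration. By the Poisson Chernoff bound, the true points $z_v$ satisfy (3) in place of $z'_v$, except with probability $2d/k$.

Condition on the first sample, and suppose that all coordinates of all light points $z_v$ are at most $W$. The estimator $\hat M_m$ is unbiased for $k^{-1}\sum_Lz_v^m$. For $U\sim\mathrm{Poi}(\mu)$,

$$\mathbb E\,(U)_j^2=\sum_{i\le j}\binom ji^2i!\,\mu^{2j-i}\le(\mu+j)^{2j}.$$

Since $2Dk/n\le W$, we get $\operatorname{Var}\hat M_m\le(2W)^{4D}/k\le k^{-13/15}$. There are polylogarithmically many indices $m$. By Chebyshev's inequality, the true points satisfy (4) except with probability $k^{-1/5+o(1)}$. From now on we exclude these failure events.

If a set of points satisfies (3), its light points have first coordinate at most $2R^{Q+1}$. If the points come from a single logit vector, (1) bounds all their light coordinates by $W/2$. So when $q=p_\beta$, the true logits are a witness for $\beta$.

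Now let $\beta\in\hat I$, with witness points $z'_v=(x'_v,y'_v)$. Both sets of points satisfy (3), so

$$|z_{v,i}-z'_{v,i}|\le2\eta\max\{z_{v,i},z'_{v,i},R\}.\tag{8}$$

In particular, the true light coordinates are at most $W$. Both sets of points therefore satisfy (4), and

$$\Big|\frac1k\sum_{v\in L}\big(z_v^m-(z'_v)^m\big)\Big|\le2k^{-1/3}\qquad\text{for }|m|\le2D.\tag{9}$$

Define $g\in[0,\infty)^r$ by $g=(\beta/\theta_1,0,\dots,0)$ in case (i) and $g=h/b$ in case (ii). Then $g\cdot\theta=\beta$ and $|g|\le Q$. Hence $y'_v=\kappa'(x'_v)^g$ for a constant $\kappa'$, and $\kappa'\le1$ by (1). Put $\psi_v=\kappa'x_v^g$. The true references also come from a single logit vector, so $\psi_v=\kappa\,kp_\beta(v)$ for some $\kappa>0$. We will bound

$$\Delta:=\frac1k\sum_v|y_v-\psi_v|=\sum_v|q(v)-\kappa p_\beta(v)|.$$

All $o(1)$ terms below are uniform in the logits, $q$, $\beta$ and the witness.

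**Step 2: Heavy tokens.** A heavy token has $x_{v,1}\ge R^{Q+1}/2$, so there are at most $2k/R^{Q+1}$ of them.

Suppose that $\max\{x_{v,i},x'_{v,i}\}\ge R$ for every $i\le r$. Then (8) gives

$$|\psi_v-y'_v|\le3Q\eta\,y'_v,\qquad|y_v-y'_v|\le2\eta(y_v+y'_v+R).$$

Such heavy tokens contribute at most $4Q\eta+o(1)$ to $\Delta$.

For any other heavy token, some $i$ has $x_{v,i},x'_{v,i}<R$. By (1), both $kp_\beta(v)$ and $y'_v$ are at most $R^Q$, and (8) gives $y_v\le2R^Q$. These tokens contribute at most $2(2+\kappa)/R$.

**Step 3: Light tokens in case (i).** Write $\phi=(\theta,\beta)$ and $\gamma=\beta/\theta_1\in[1,Q]$. The witness points lie on a curve

$$\Gamma=\{(a_1u^{\phi_1},\dots,a_du^{\phi_d}):u\ge0\},\qquad a_i>0.$$

Along $\Gamma$ we have $y=\kappa'x_1^\gamma$. We also have $x_i\ge y^{\theta_i/\beta}$, because the ratio of the two sides is constant along $\Gamma$ and (1) holds at the witness points.

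Call a light token *bad* if $|y_v-\psi_v|>\eta$. Both $y_v$ and $\psi_v$ are at most $W$. For a bad token, let $\zeta\in\Gamma$ be the point with last coordinate $\max\{y_v,\psi_v\}$. All coordinates of $\zeta$ are at least $\eta$. Divide $z_v$ by $\zeta$ coordinatewise.

- If $\psi_v>y_v$, the first coordinate of the quotient is $1$ and the last is $y_v/\psi_v\le1-\eta/W$.
- If $y_v>\psi_v$, the last coordinate is $1$ and the first is $(\psi_v/y_v)^{1/\gamma}\le1-\eta/(QW)$.

Both bounds are at most $1-1/X$ for large $k$. Each light witness point divided by $\zeta$ equals $u^\phi$ for some $u\le(W/\eta)^B\le X$. Separability therefore gives a polynomial $F_v(z)=F(z/\zeta)$ of degree at most $D$ with

$$F_v(z_v)=1,\qquad\|F_v\|_1\le X^{2D},\qquad|F_v(z'_w)|\le1/X\quad\text{for all }w\in L.$$

Let $\Phi(z)$ be the vector of all monomials of degree at most $D$, and let $\nu\le(D+1)^d$ be its length. Define

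$$A=\frac1k\sum_{v\in L}\Phi(z_v)\Phi(z_v)^\top,\qquad S=\frac1k\sum_{v\in L}\Phi(z'_v)\Phi(z'_v)^\top+2\nu k^{-1/3}\,\mathrm{Id}.$$

By (9), $A\preceq S$. Consequently

$$\frac1k\sum_{v\in L}\Phi(z_v)^\top S^{-1}\Phi(z_v)=\operatorname{tr}(S^{-1}A)\le\nu.$$

For a bad token, the coefficient vector $f$ of $F_v$ satisfies

$$f^\top Sf\le X^{-2}+2\nu k^{-1/3}X^{4D}\le2X^{-2}.$$

Since $f^\top\Phi(z_v)=1$, Cauchy–Schwarz gives $\Phi(z_v)^\top S^{-1}\Phi(z_v)\ge X^2/2$. So there are at most $2\nu k/X^2$ bad tokens. The light tokens contribute at most $\eta+2\nu W/X^2=\eta+o(1)$ to $\Delta$.

**Step 4: Light tokens in case (ii).** The polynomial $F=y^b-(\kappa')^bx^h$ vanishes at all witness points and has $\|F\|_1\le2$. By (9), $k^{-1}\sum_LF(z_v)^2\le8k^{-1/3}$. Also

$$|F(z_v)|=|y_v^b-\psi_v^b|\ge|y_v-\psi_v|^b.$$

By Jensen's inequality, the light tokens contribute at most $(8k^{-1/3})^{1/(2D)}=O(X^{-5})$.

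**Step 5: Conclusion.** In both cases $\Delta\le5Q\eta+(1+\kappa)\,o(1)$. Since $q$ and $p_\beta$ have mass one, $|1-\kappa|\le\Delta$. Thus $\Delta\le6Q\eta$ for large $k$, and

$$\mathrm{TV}(q,p_\beta)\le\tfrac12\big(\Delta+|1-\kappa|\big)\le\Delta<\epsilon.\qquad∎$$

### A.4 Lower Bound

Fix $\phi=(\theta,\beta)$, now with all references included. In this subsection, a reference is cold if $\theta_i>\beta$. Declare the cold references capped and all other coordinates free. Choose $c_0>0$ with $\theta_i/\beta\ge1+2c_0$ for every cold reference, and set $J=\lceil2/c_0\rceil$.

**Proposition 3 (Lower bound).** *Suppose that $\beta$ is outside the rational cone of $\theta$. Let $G=G(k)\to\infty$ with $G=o(\log k)$, and put $D=\lceil\log k/(2G)\rceil$. Suppose that*

$$\log\Pi_\lambda\le C\lambda G\qquad\text{for all }\lambda\in\Lambda_{D+1},\tag{10}$$

*where the products are formed in $\Lambda_{D+1}$. Then for large $k$, distinguishing $q=p_\beta$ from $\inf_{t>0}\mathrm{TV}(q,p_t)\ge1/4$ requires at least $ke^{-C'G}$ samples per endpoint.*

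*Proof.* Let $X=e^{KG}$, where $K\ge4$ is a large constant. Then $X=k^{o(1)}$ and $X^D\ge k^2$. We will imitate the point $z^*=(0,\dots,0,1)$, which is a token that only the deployed model emits, by points on the null curve.

**Step 1: A bounded functional.** For $f(u)=\sum_{\lambda\in\Lambda_D}c_\lambda u^\lambda$, define

$$\mathcal L(f)=\sum_{\lambda\in\Lambda_D\cap\beta\mathbb N}c_\lambda.$$

If $m\in\mathcal M_D$ involves a reference and $m\cdot\phi\in\beta\mathbb N$, then $\beta$ lies in the rational cone of $\theta$, which we have excluded. Therefore

$$\mathcal L(u^{m\cdot\phi})=(z^*)^m\qquad\text{for all }m\in\mathcal M_D.\tag{11}$$

We claim that, for large $k$, $|f(u)|\le1+u^\beta$ on $[0,X]$ implies $|\mathcal L(f)|\le2$.

Apply Lemma 1(a) to $u^\beta f(Xu)$, whose exponents lie in $\Lambda_{D+1}$. With (10), this gives

$$|c_\lambda|\le2X^{\beta-\lambda}e^{C\lambda G}.$$

Only finitely many numbers $m\cdot\phi$ with $m\in\mathbb N^d$ lie below $2\beta$. So there is a constant $c_1>0$ with $\lambda-\beta\ge2c_1\lambda$ for every exponent $\lambda>\beta$. Choosing $K\ge C/c_1$ gives $|c_\lambda|\le2X^{-c_1\lambda}$ for these exponents. For any fixed $u_0\ge1$ it follows that

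$$\sum_{\lambda>\beta}|c_\lambda|u_0^\lambda\le2\sum_{m\in\mathbb N^d\setminus\{0\}}(u_0X^{-c_1})^{|m|/B}=o(1).$$

Hence $f_0=\sum_{\lambda\le\beta}c_\lambda u^\lambda$ satisfies $|f_0(u)|\le2+u^\beta$ on $[0,u_0]$. It lies in a fixed finite-dimensional space and is bounded by $3$ on $[0,1]$. Its coefficients are therefore bounded by a constant independent of $u_0$. Let $\beta'<\beta$ be the largest exponent below $\beta$, or $0$ if there is none. Evaluating at $u_0$ gives $|c_\beta|\le1+Cu_0^{\beta'-\beta}$. This is at most $3/2$ for a large constant $u_0$, which proves the claim.

By the Hahn–Banach and Riesz theorems and (11), there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[0,X]$ with

$$\int(1+u^\beta)\,d|\sigma|\le2,\qquad\int u^{m\cdot\phi}\,d\sigma=(z^*)^m\quad\text{for }m\in\mathcal M_D.$$

In particular $\int u^\beta d\sigma=1$. So $|\sigma|$ has mass at most one, and $\int u^\beta d\sigma^-\le1/2$.

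**Step 2: Two priors.** Push $\sigma^\pm$ forward by $u\mapsto u^\phi$, and let $\mathbf 1=(1,\dots,1)$. Define probability measures

$$\pi_0=\tfrac12\delta_{\mathbf 1}+\tfrac14\sigma^++w_0\delta_{\mathbf 0},\qquad\pi_1=\tfrac12\delta_{\mathbf 1}+\tfrac14\sigma^-+\tfrac14\delta_{z^*}+w_1\delta_{\mathbf 0},$$

where $w_0,w_1\ge0$ supply the remaining mass. They have the same moments of every order $m\in\mathcal M_D\cup\{0\}$.

Under hypothesis $j\in\{0,1\}$, draw $z_1,\dots,z_{k-1}$ independently from $\pi_j$. Set $z_k=u_*^\phi$, where $u_*^\beta=k/100$. This last token absorbs almost all the mass of the cold references. Normalize each coordinate over the $k$ tokens to obtain the $r+1$ distributions.

Under both hypotheses the references come from the logits $\log u$, where $u=0$ for the points $\mathbf 0$ and $z^*$. Under $\pi_0$ we have $q=p_\beta$ exactly.

Under $\pi_1$ the last coordinate has mean at most $7/8$, and all random coordinates are at most $X^B=k^{o(1)}$. By Chebyshev's inequality, with probability $1-o(1)$ the tokens at $z^*$ carry $q$-mass at least

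$$\frac{1/4}{7/8+1/100}-o(1)>\frac14.$$

They have mass zero under every $p_t$, so the alternative holds.

**Step 3: Indistinguishability.** Give the auditor independent Poisson counts with means

$$\mu_{v,i}=\frac{z_{v,i}}{X^{B+1}}\quad(i\text{ free}),\qquad\mu_{v,i}=\frac{k}{u_*^{\theta_i}}\cdot\frac{z_{v,i}}{X^{B+1}}\quad(i\text{ cold}).$$

With probability $1-o(1)$, the means at every endpoint sum to at least $k/(3X^{B+1})$, which tends to infinity. Given the points and the total count, an endpoint's counts are those of an i.i.d. sample from its distribution. So any test using at most $k/(6X^{B+1})$ samples per endpoint can be run on these counts, with failure probability $o(1)$.

Token $k$ has the same law under both hypotheses. For $v<k$, all means are at most $1/X$, and the cold means are also at most $k^{-c_0}$. Thus $\mu_v^m\le k^{-2}$ for every nonzero $m\notin\mathcal M_D$. Expanding the exponentials in the Poisson probabilities bounds the $\ell_1$ distance between the two laws of this token's counts by

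$$\sum_{m\in\mathbb N^d}\frac{2^{|m|}}{m_1!\cdots m_d!}\,\big|\mathbb E_{\pi_0}\mu_v^m-\mathbb E_{\pi_1}\mu_v^m\big|\le e^{2d}k^{-2}.$$

Summing over the tokens, the two experiments have total variation distance $o(1)$. So no test with at most $k/(6X^{B+1})$ samples per endpoint has both errors at most $1/3$. ∎

### A.5 Proofs of the Theorems

In the upper bounds, we stop Algorithm 1 if it exceeds the sample bound of Proposition 2.

*Proof of Theorem 2.* (a) We have $\rho\ge2$, since otherwise $\beta$ would be a positive rational multiple of a hot reference. Put $G=(\log k)^{1-1/\rho}$.

For the upper bound, keep only the hot references and take $\log X=cG$. Proposition 1(a) gives separability with $D=\lceil C(\log X)^{1/(\rho-1)}\rceil$. For small $c$ we have $D\log X\le(\log k)/30$, so Proposition 2(i) applies.

For the lower bound, the degree in Proposition 3 is $O((\log k)^{1/\rho})$. Lemma 2(a) then gives (10).

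(b) Clear denominators to write $b\beta=h\cdot\theta$ in terms of the hot references. Apply Proposition 2(ii) with $D=\max\{b,|h|\}$ and $X=k^{1/(30D)}$. ∎

*Proof of Theorem 1.* For the upper bound with $s\ge2$, apply Proposition 1(a) with the hot references as the subvector. For $s=1$, keep one hot reference and apply Proposition 1(c). In both cases the constants are uniform over $\beta\in I$. Proposition 2(i) then applies with $\log X=c(\log k)^{1-1/\max\{s,2\}}$.

For the lower bound, choose an interval $I'=(\beta_0,\beta_0+\delta)\subset I$ containing no reference. For every $\beta\in I'$, the references that are at most $\beta$ are exactly the hot ones. We find $\beta\in I'$ satisfying the hypotheses of Theorem 2(a) with $\rho=\max\{s,2\}$.

If $s=1$, consider the $\beta$ for which some $m\in\mathbb Z^{r+1}$ with $m_{r+1}\ne0$ has $|m\cdot(\theta,\beta)|<(2|m|)^{-\tau}$. Their measure is at most $\sum_{m\ne0}2(2|m|)^{-\tau}$, which is below $\delta$ for large $\tau$. Any other $\beta\in I'$ lies outside the rational span of $\theta$ and makes $(\theta,\beta)$ Diophantine. It gives $\rho=2$.

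If $s\ge2$, take two rationally independent hot references. Their integer combinations are dense in $\mathbb R$, so infinitely many lie in $I'$. An element of $I'$ in the rational cone of $\theta$ is a combination with coefficients in $[0,B^2]$. It therefore has bounded coordinates in a fixed basis of the rational span of $\theta$ that contains these two references. Only finitely many of their integer combinations satisfy this bound. So some integer combination $\beta\in I'$ is outside the cone. Then $(\theta,\beta)$ is Diophantine and $\rho=s$.

Apply Proposition 3 at this $\beta$, as in the proof of Theorem 2(a). Its alternatives are far from $p_t$ for every $t$, so its bound applies to problem (2). ∎

*Proof of Theorem 3.* Write $G_\gamma=\sqrt{\log k}+G'$. For any fixed $b_0$, the terms with $b\le b_0$ are bounded because $\gamma$ is irrational, and the others are at most $(\log k)/b_0$. Hence $G_\gamma=o(\log k)$.

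For the upper bound with $G'\le\sqrt{\log k}$, use Propositions 1(c) and 2(i) with $\log X=c\sqrt{\log k}$. Otherwise, let $b$ attain the maximum and let $a$ be the integer nearest to $b\gamma$. Then

$$bG'\le\log k,\qquad a+b\le3B^2b,\qquad|a\theta_1-b\beta|\le Be^{-bG'}.$$

For small $c$, Propositions 1(b) and 2(i) apply with $D=a+b$ and $\log X=cG'$.

For the lower bound, take $G=G_\gamma$ in Proposition 3. For large $k$, every $b\le D+1$ satisfies $(\log k)/b>G_\gamma$. The definition of $G_\gamma$ then forces $\|b\gamma\|\ge e^{-bG_\gamma}$. Also $D+1\le G_\gamma$, because $G_\gamma\ge\sqrt{\log k}$. Lemma 2(b) with $\omega=G_\gamma$ gives (10). ∎

### A.6 Sequential Test

*Proof of Corollary 1.* We have $\partial_tp_t(v)=p_t(v)(\ell_v-\mathbb E_{p_t}\ell)$. Half the $\ell_1$ norm of this derivative is at most $\mathbb E_{p_t}(\max\ell-\ell)$, which is at most $1/t$ times the entropy of $p_t$. Therefore

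$$\mathrm{TV}(p_t,p_{t'})\le B\,|t-t'|\log k.$$

Take a grid in $I$ with spacing at most $\epsilon/(2B\log k)$ and $O(\log k)$ points. Under the alternative, for each grid point, a random context has total variation at least $3\epsilon/4$ with probability at least $\epsilon/4$. Draw $O(\log\log k)$ contexts. With probability at least $0.9$, every grid point has such a context. Then every $\beta\in I$ has a drawn context with total variation at least $\epsilon/4$.

Run Algorithm 1 with gap $\epsilon/4$ at each context, and reject if the sets $\hat I$ have empty intersection. By Proposition 2 and a union bound, both errors are at most $1/3$. The cost is at most $ke^{-cG}$, after decreasing $c$.

In round $j=1,2,\dots$, take a majority of $O(j+\log(1/\alpha))$ independent copies of this test, so that both errors are at most $\alpha2^{-j}$. Stop at the first rejection. The false alarm probabilities sum to at most $\alpha$. Under the alternative, round $j$ is reached with probability at most $2^{1-j}$, which gives the stated expected cost.

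For the converse, use the same logits and the same $q$ at every context. Suppose that a level-$\alpha$ test has expected cost at most $T$ on all alternatives. Stop it after $\lceil3T\rceil$ tokens and accept if it has not rejected. By Markov's inequality this solves (2) with both errors at most $1/3$. Hence $\lceil3T\rceil\ge N$, and Theorem 1 completes the proof. ∎
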